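\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aa}{\mathbb{A}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\kk}{\mathsf{k}}
\newcommand\norm[1]{\left\| #1\right\|}

\newtheorem{definition}{\sc Definition}[section]
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{coro}{\sc Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Exact controllability with memory, delay and impulses]{Exact Controllability of the Strongly Damped Semilinear Wave Equation with Memory, Delay and Impulses: the Critical Thickness of the Control Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

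\begin{abstract}
We determine how thick a fixed control region must be if exact controllability of the strongly damped wave equation is to survive nonlinear terms, memory, delay and impulses. In a bounded Lipschitz domain of any dimension, let $\theta(\rho)$ be the least proportion of a ball of radius $\rho$ that the region occupies. Suppose that $\int_0 d\rho/\theta(\rho)<\infty$. Then, for every forcing term that is bounded and Lipschitz on bounded sets of the energy space, every history can be steered, in any time, exactly to any state in the domain of the generator. Such regions are dense, but they can be open and of arbitrarily small measure. The same integral condition on a smoothed version of $\theta$ is necessary, so the critical rate is $\theta(\rho)=\rho$.

Let $d$ be the exponent of decay of $\theta$. The linear equation with a term $b\,w(t-r)$, $b\ne0$, is null controllable in some time if and only if $d<\infty$. If moreover $(d+1)/4$ is not an integer, it is null controllable precisely in the times $\tau>r\lfloor (d+1)/4\rfloor$. We also find the critical exponents for linear memory with a nondegenerate continuous scalar kernel. The proofs cover the heat and damped beam equations. In particular, the heat equation with a zeroth order memory and a bounded scalar kernel is null controllable from a fixed region if $\theta(\rho)\ge c\rho^6$, and $6$ cannot be increased.
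\end{abstract}

\maketitle

\section{Introduction}

A model used in control usually leaves out nonlinear forces, the influence of the past and sudden changes of state. C. Guevara and H. Leiva \cite{GL} state the conjecture that such effects should leave controllability intact. They confirm it, in the approximate sense, for a strongly damped wave equation whose nonlinear terms are delayed, and they note that their controls may become unbounded as the error tends to zero. Here we study the conjecture when the target has to be reached exactly. The answer depends on the small scale geometry of the control region.

Let $\Omega\subset\R^N$, $N\geq1$, be a bounded Lipschitz domain, let $\varpi\subset\Omega$ be a measurable set of positive measure, and let $\eta,\gamma,\tau,r>0$. We consider
\begin{equation}\label{wave}
w_{tt}+\eta(-\Delta)^{1/2}w_t+\gamma(-\Delta)w=1_\varpi u+F\qquad\text{in }(0,\tau)\times\Omega,
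\end{equation}
with Dirichlet boundary conditions, a history $(w,w_t)=\Phi$ on $[-r,0]$ with values in $H^1_0(\Omega)\times L^2(\Omega)$, and impulses at times $0<t_1<\dots<t_p<\tau$. A typical perturbation is
\begin{equation}\label{typical}
\begin{split}
F={}&f(t,w(t-r),w_t(t-r),u)+\int_0^tM(t,s)g(w(s-r))\,ds\\
&+f_0(w(t))+\int_0^tM_0(t,s)g_0(w(s))\,ds .
\end{split}
\end{equation}
The first line is the perturbation of \cite{GL}. Our hypothesis, (H) in Section \ref{sec:form}, asks only for boundedness and a Lipschitz condition on bounded sets of the energy space. For example, it allows $f_0(w)=\pm w^3$ when $N\le3$, and every $f_0\in C^1(\R)$ when $N=1$.

The square root term in \eqref{wave} is the classical model of structural damping, and the associated semigroup is analytic \cite{CT}. It is also compact, so the linear equation cannot reach every state of finite energy \cite{Tr}. The natural exact questions concern the zero state, the free trajectories and regular targets.

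Approximate controllability of semilinear impulsive versions of \eqref{wave} was proved by H. Larez, H. Leiva, J. Rebaza and A. R\'ios \cite{LLRR} and in \cite{GL}. The known exact results for memory terms are mostly negative. S. Guerrero and O. Imanuvilov \cite{GI} and A. Halanay and L. Pandolfi \cite{HP} showed that the heat equation with memory is in general not null controllable from a region that misses a ball; see \cite{X} for kernels depending on space. Positive results use a moving region, as in F. Chaves-Silva, X. Zhang and E. Zuazua \cite{CZZ}, or coefficients that vanish rapidly at the final time, as in \cite{ABDM} for a delay. For linear fractional heat equations without memory or delay, P. Alphonse and A. Koenig \cite{AK} obtained null controllability from sets that are thick at all scales. Their notion is the one we need. For small $\rho>0$ put
\begin{equation}\label{theta}
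\theta(\rho)=\inf_{B(x,\rho)\subset\Omega}\frac{|\varpi\cap B(x,\rho)|}{|B(x,\rho)|},\qquad
d(\varpi)=\inf\Big\{d\ge0:\ \liminf_{\rho\to0}\rho^{-d}\theta(\rho)>0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. A region with $d(\varpi)<\infty$ is dense in $\Omega$. However, every value $d\in(0,\infty)$ is attained by open sets of arbitrarily small measure.

For equation \eqref{wave} we prove the following.
\begin{enumerate}
\item If $\int_0d\rho/\theta(\rho)<\infty$, in particular if $d(\varpi)<1$, the conjecture is true. Under (H), every history can be steered in any time exactly to any state of $D(-\Delta)\times H^1_0(\Omega)$. If $F$ has linear growth, this is done by one feedback that does not depend on $F$, the impulses or the history (Theorem \ref{main}).
\item If $1<d(\varpi)<\infty$, the conjecture is false. The unperturbed equation is null controllable in every time, and an arbitrarily small linear memory destroys this property in every time (Lemma \ref{reach}, Theorem \ref{memory}). More precisely, the integral condition for a smoothed density is necessary for the conjecture (Theorem \ref{dini}). On a natural family of regions the two integral conditions coincide.
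\item With $F=b\,w(t-r)$, $b\ne0$, and no impulses, the equation is null controllable in some time if and only if $d(\varpi)<\infty$. In that case, if $(d(\varpi)+1)/4$ is not an integer, it is null controllable in time $\tau$ if and only if
$$\tau>r\Big\lfloor\frac{d(\varpi)+1}{4}\Big\rfloor .$$
For $F=b\,w_t(t-r)$ the same holds with $2$ in place of $4$ (Theorem \ref{delay}).
\end{enumerate}
The proofs apply equally to the heat equation and to the damped beam equation proposed at the end of \cite{GL}. The table gives the critical value of $d(\varpi)$: null controllability holds below it and fails above it. In the last three columns the kernel is a bounded function of $(t,s)$, and the failure is proved for continuous kernels that are nondegenerate in the sense of Section \ref{sec:memory}, such as nonzero constants.
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & all $F$ in (H) & $\int_0^tMw(s-r)ds$ & $\int_0^tMw(s)ds$ & $\int_0^tM\Delta w(s)ds$\\ \hline
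wave & 1 & 3 & 5 & 1\\
heat & 2 & 2 & 6 & 2\\
beam & 2 & 6 & 10 & 6
\end{tabular}
\end{center}
To our knowledge, no fixed region with a complement of positive measure was known to give null controllability of these equations with a nonzero constant memory kernel or delay coefficient.

The technique of A.E. Bashirov and his collaborators \cite{BG}, used in \cite{GL}, controls the linear part on a short final interval and accepts the error produced by the perturbation. We repeat this step infinitely often, each time removing the error of the previous step. Partitions of this kind go back to G. Lebeau and L. Robbiano \cite{LR}. They are used in \cite{LTT} for rapidly decaying sources and in \cite{CN} for feedback laws. The difference here is that fast controls are cheap enough to absorb a source that does not decay at all. This comes from a weighted observability inequality, whose proof adapts the sampling argument of D. Luecking for Bergman spaces \cite{Lu}.

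Section \ref{sec:form} gives the abstract formulation and examples of regions. Sections \ref{sec:lin} and \ref{sec:semi} treat the linear and the semilinear system. Sections \ref{sec:delay} and \ref{sec:memory} contain the sharp results for delay and memory. We use the following terms.

\begin{definition}
A history $\Phi$ is \emph{steered to $z_1$ in time $\tau$} if, for some $u\in L^2(0,\tau;L^2(\Omega))$, the solution $z$ exists on $[0,\tau]$ and $z(\tau)=z_1$. The system is \emph{null controllable in time $\tau$} if every history can be steered to $0$ in time $\tau$.
\end{definition}

As in \cite{GL}, the definition concerns the state at time $\tau$ only.

\section{Formulation of the Problem}\label{sec:form}

Let $\X=L^2(\Omega;\R)$ and let $\A=-\Delta$ with Dirichlet conditions. Fix $q>0$ and put $\Lambda=\A^{q/2}$. Let $(e_i)$ be an orthonormal basis with $\Lambda e_i=\lambda_ie_i$ and $0<\lambda_1\le\lambda_2\le\cdots$. Fix a real polynomial $P(s)=\sum_{j=0}^na_js^j$, with $n\ge1$ and $a_n=1$, whose roots have negative real parts. Set
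$$L=\sum_{j=0}^na_j\Lambda^{n-j}\partial_t^j .$$
The three equations of the introduction are
$$
\begin{array}{lll}
\text{wave:}& P=s^2+\eta s+\gamma,& q=1,\\
\text{heat:}& P=s+1,& q=2,\\
\text{beam:}& P=s^2+2\beta s+1,\ \beta>0,& q=2.
\end{array}
$$
We use the state
$$z=(\Lambda^{n-1}w,\Lambda^{n-2}w',\dots,w^{(n-1)})\in\Z=\X^n,$$
and write $\Z_s=D(\Lambda^s)^n$. For \eqref{wave}, this identifies $\Z$ with $H_0^1\times L^2$ and $\Z_1$ with $D(\A)\times H^1_0$.

The equation $Lw=G$ becomes $z'=\Aa z+\Ba G$. Here $\Aa=\Lambda\mathsf R$ has domain $\Z_1$, $\mathsf R$ is the companion matrix of $P$, and $\Ba G=(0,\dots,0,G)$. Since $|e^{s\mathsf R}|\le Ce^{-cs}$, the semigroup $T(t)=e^{t\Lambda\mathsf R}$ satisfies
\begin{equation}\label{smooth}
\norm{\Lambda^sT(t)}\le C_st^{-s},\qquad s\ge0,\ t>0 .
\end{equation}
The letters $C$ and $c$ denote positive constants that may change from line to line.

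The semilinear system, understood in the mild sense, is
\begin{equation}\label{abstract}
\left\{\begin{array}{ll}
z'=\Aa z+\Ba\big(1_\varpi u(t)+F(t,z,u(t))\big),& t\in(0,\tau],\ t\ne t_k,\\
z=\Phi\in C([-r,0];\Z),& \text{on }[-r,0],\\
z(t_k^+)=z(t_k^-)+I_k(z(t_k^-)),&k=1,\dots,p .
\end{array}\right.
\end{equation}
The maps $I_k:\Z\to\Z$ are arbitrary. If they also depend on $u(t_k)$, as in \cite{GL}, we set $u(t_k)=0$. The function $F$ has values in $\X$. Its second argument is the whole trajectory, which is right continuous with jumps only at the $t_k$. Put $\norm z_t=\sup_{-r\le s\le t}\norm{z(s)}$. We assume:

\medskip
\noindent{\bf (H)} The function $t\mapsto F(t,z,u(t))$ is measurable for all trajectories and controls. For each $R$ there is $C_R$ such that, if $\norm z_t,\norm{\tilde z}_t\le R$ and $u\in\X$, then
\begin{align*}
\norm{F(t,z,u)}&\le C_R,\\
\norm{F(t,z,u)-F(t,\tilde z,u)}&\le C_R\norm{z-\tilde z}_t\quad\text{whenever }z=\tilde z\text{ on }[-r,t-r].
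\end{align*}

The contraction principle, applied on intervals shorter than $r$, gives a unique solution for each control. It depends causally on the control and continues as long as it is bounded.

For \eqref{wave}, the perturbation \eqref{typical} satisfies (H) under the following conditions. The kernels are bounded and may depend on $x$. The function $f$ is continuous with $|f(t,w,v,u)|\le C(1+|w|+|v|)$. The continuous function $g$ maps bounded sets of $H_0^1$ to bounded sets of $L^2$. Finally $f_0,g_0\in C^1(\R)$ are arbitrary if $N=1$, have derivatives of polynomial growth if $N=2$, and have derivatives $O(|s|^{2/(N-2)})$ at infinity if $N\ge3$.

Our condition on the region is
\begin{equation}\tag{D}\label{D}
\int_0\frac{\rho^{q-1}}{\theta(\rho)}\,d\rho<\infty .
\end{equation}
We call $\vartheta:(0,\infty)\to(0,\infty)$ a \emph{weight for $\varpi$} if $\vartheta$ is nondecreasing, $t^{-\kappa}\vartheta(t)$ is nonincreasing for some $\kappa\ge0$, and $\vartheta(\rho^q)\le C\theta(\rho)$ for small $\rho$. For example, if $\theta(\rho)\ge c\rho^d$, then $t^{d/q}$ is a weight.

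\begin{lemma}\label{weight}
If \eqref{D} holds, there is a weight for $\varpi$ with $\int_0^1dt/\vartheta(t)<\infty$.
\end{lemma}

\begin{proof}
For $\rho'\le\rho$, a ball of radius $\rho$ contains at least $c(\rho/\rho')^N$ disjoint balls of radius $\rho'$. Hence $\theta(\rho)\ge c\,\theta(\rho')$. Fix a small $t_*>0$, put $\theta_*(t)=\inf_{t\le s\le t_*}\theta(s^{1/q})$ for $t\le t_*$, and extend $\theta_*$ by a constant. Then $\theta_*$ is nondecreasing and comparable to $\theta(t^{1/q})$ near $0$, so $\int_0^1dt/\theta_*<\infty$. Define
$$\frac1{\vartheta(t)}=2\int_0^1\frac{s\,ds}{\theta_*(st)}=\frac2{t^2}\int_0^t\frac{s\,ds}{\theta_*(s)} .$$
The first formula shows that $\vartheta$ is nondecreasing and $\vartheta\le\theta_*$. The second shows that $t^{-2}\vartheta$ is nonincreasing and, by Fubini's theorem, that $\int_0^1dt/\vartheta\le2\int_0^1ds/\theta_*$.
\end{proof}

The necessary conditions involve the smoothed densities, defined for integers $J>N$ by
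$$\Theta_J(x,\rho)=\rho^{-N}\int_\varpi\Big(1+\frac{|y-x|}\rho\Big)^{-J}dy,\qquad
\theta_J(\rho)=\inf_{B(x,\rho)\subset\Omega}\Theta_J(x,\rho).$$
Clearly $\theta\le C_J\theta_J$. For the following regions the two densities are comparable.

\begin{prop}\label{examples}
Let $0<\epsilon_k\le1/10$ satisfy $0<c_1\le\epsilon_{k+1}/\epsilon_k\le c_2<1$, let $k_0$ be large, and let
\begin{equation}\label{model}
\varpi=\Omega\cap\bigcup_{k\ge k_0}\ \bigcup_{x\in2^{-k}\mathbb Z^N}B(x,\epsilon_k2^{-k}).
\end{equation}
Then $|\varpi|\le C\epsilon_{k_0}^N$ with $C$ independent of $k_0$. For large $J$, both $\theta(\rho)$ and $\theta_J(\rho)$ are comparable to $\epsilon_k^N$ when $2^{-k-1}<\rho\le2^{-k}$ and $k$ is large.
\end{prop}

\begin{proof}
The balls of generation $k$ fill a proportion at most $C\epsilon_k^N$ of any ball of radius at least $2^{-k-3}$. This gives the bound on $|\varpi|$. A ball of radius $\rho>2^{-k-1}$ contains a ball of generation $k+k_1$, where $k_1$ depends only on $N$. Hence $\theta(\rho)\ge c\epsilon_k^N$.

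Since $k_0$ is large, there is $x^*\in\Omega$ with $2^{k_0}x^*_1\in\mathbb Z+\frac13$. Its distance from the balls of generation $k\ge k_0$ exceeds $2^{-k-3}$. So $B(x^*,2^{-j})$ meets only generations $k>j-3$, and
$$|\varpi\cap B(x^*,2^{-j})|\le C2^{-jN}\epsilon^N_{\max\{j,k_0\}}.$$
Summing over dyadic annuli gives $\Theta_J(x^*,\rho)\le C\epsilon_k^N\sum_{i\ge0}(2^{N-J}c_1^{-N})^i$. The series converges for large $J$.
\end{proof}

In particular, if $\epsilon_k^N$ is a constant multiple of $2^{-dk}$, then $\theta(\rho)$ is comparable to $\rho^d$ and $d(\varpi)=d$.

\section{Controllability of the Linear System}\label{sec:lin}

Let $Y$ be the space of real solutions of $P(d/ds)y=0$. Let $\kk\in Y$ be determined by $\kk^{(j)}(0)=0$ for $j<n-1$ and $\kk^{(n-1)}(0)=1$. The functions $\kk,\kk',\dots,\kk^{(n-1)}$ form the last column of $e^{s\mathsf R}$. They vanish at $0$ to different orders, so they are a basis of $Y$. For $\xi=(\xi_0,\dots,\xi_{n-1})\in\Z$ put
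\begin{equation}\label{adj}
\varphi_\xi(t)=\Ba^*T(t)^*\xi=\sum_iy_i(\lambda_it)e_i,\qquad y_i=\sum_j\langle\xi_j,e_i\rangle\kk^{(j)}\in Y .
\end{equation}
The controllability map and its adjoint are
$$\mathcal G_\delta u=\int_0^\delta T(\delta-s)\Ba1_\varpi u(s)\,ds,\qquad (\mathcal G_\delta^*\xi)(s)=1_\varpi\varphi_\xi(\delta-s).$$
We use the standard duality principle. If $\mathcal G$ is a bounded operator between Hilbert spaces, then $z=\mathcal Gu$ for some $u$ with $\norm u\le C$ if and only if $|\langle z,\xi\rangle|\le C\norm{\mathcal G^*\xi}$ for all $\xi$.

\begin{lemma}\label{ode}
There are $C,c>0$ such that, for all $y\in Y$ and $S>0$, with $S_1=\min\{S,1\}$,
\begin{align}
|y(s)|^2&\le\frac{Ce^{-cs}}{S_1}\int_{S_1/2}^{S_1}|y|^2\qquad(0\le s\le3S),\label{Y1}\\
\int_S^{3S}|y|^2&\le C\int_{S/2}^S|y|^2.\label{Y2}
\end{align}
\end{lemma}

\begin{proof}
If $S\ge1$, then \eqref{Y1} holds for all $s\ge0$, because elements of $Y$ decay exponentially and all norms on $Y$ are equivalent. Applying it to $y(\cdot+S-1)$ gives \eqref{Y2}.

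If $S\le1$, the function $\tilde y=y(S\,\cdot)$ solves $\sum_ja_jS^{n-j}\tilde y^{(j)}=0$. Consider this equation for $S\in[0,1]$, with Cauchy data of norm one. By compactness, $\sup_{[0,3]}|\tilde y|$ is bounded above and $\int_{1/2}^1|\tilde y|^2$ is bounded away from zero. This gives \eqref{Y1}, and \eqref{Y2} follows.
\end{proof}

\begin{lemma}\label{sampling}
Fix an integer $m>N/4$. If $\rho$ is small, $\theta(\rho)>0$ and $v\in D(\A^m)$, then
$$\norm v^2\le\frac C{\theta(\rho)}\norm{1_\varpi v}^2+C\rho^2\|\A^{1/2}v\|^2+C\rho^{4m}\norm{\A^mv}^2 .$$
\end{lemma}

\begin{proof}
By Hardy's inequality, the integral of $|v|^2$ over the points at distance at most $2\rho$ from $\partial\Omega$ is at most $C\rho^2\norm{\nabla v}^2$. Cover the rest of $\Omega$ by balls $B$ of radius $\rho$ whose doubles $2B$ lie in $\Omega$ and have bounded overlap. Comparing $v$ on $B$ with its values on $B\cap\varpi$ gives
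$$\int_B|v|^2\le\frac2{\theta(\rho)}\int_{B\cap\varpi}|v|^2+2|B|(\operatorname{osc}_Bv)^2 .$$
Apply the Sobolev embedding and the interior elliptic estimate for $\Delta^m$ to $v$ minus its mean on $2B$, and then Poincar\'e's inequality. After scaling, this gives
$$|B|(\operatorname{osc}_Bv)^2\le C\rho^2\int_{2B}|\nabla v|^2+C\rho^{4m}\int_{2B}|\Delta^mv|^2 .$$
Summing over the balls completes the proof.
\end{proof}

\begin{teo}\label{obs}
Let $\vartheta$ be a weight for $\varpi$. There is $C$ such that, for all $\delta\in(0,\tau]$ and $\xi\in\Z$,
\begin{equation}\label{wobs}
\int_0^\delta\vartheta(t)\norm{\varphi_\xi(t)}^2dt\le C\int_0^\delta\norm{1_\varpi\varphi_\xi(t)}^2dt .
\end{equation}
\end{teo}

\begin{proof}
We claim that, for each $\alpha\ge0$, uniformly in $y\in Y$, $\lambda>0$ and $\delta>0$,
\begin{equation}\label{absorb}
\int_0^\delta\vartheta(t)(\lambda t)^\alpha|y(\lambda t)|^2dt\le C_\alpha\int_0^\delta\vartheta(t)|y(\lambda t)|^2dt .
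\end{equation}
This is clear if $\lambda\delta\le1$. Otherwise put $s=\lambda t$ and use \eqref{Y1} together with $\vartheta(s/\lambda)\le(1+2s)^\kappa\vartheta(1/(2\lambda))$. The left side is then at most
$$\frac C\lambda\,\vartheta\Big(\frac1{2\lambda}\Big)\int_{1/2}^1|y|^2\le\frac C\lambda\int_{1/2}^1\vartheta(s/\lambda)|y(s)|^2ds,$$
which proves the claim.

Now apply Lemma \ref{sampling} to $\varphi_\xi(t)$ with $\rho=\epsilon t^{1/q}$, where $\epsilon\in(0,1)$ is small. We have
$$\rho^2\A=\epsilon^2(t\Lambda)^{2/q},\qquad \frac{\vartheta(t)}{\theta(\rho)}\le C\frac{\vartheta(t)}{\vartheta(\epsilon^qt)}\le C\epsilon^{-q\kappa}.$$
Multiply by $\vartheta(t)$, integrate, and use \eqref{absorb} for each term of \eqref{adj}. We obtain
$$\int_0^\delta\vartheta\norm{\varphi_\xi}^2\le C\epsilon^{-q\kappa}\int_0^\delta\norm{1_\varpi\varphi_\xi}^2+C\epsilon^2\int_0^\delta\vartheta\norm{\varphi_\xi}^2,$$
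with $C$ independent of $\epsilon$ and $\delta$. For small $\epsilon$ the last term is absorbed.
\end{proof}

\begin{lemma}\label{reach}
If $\theta(\rho)\ge c\rho^d$ for small $\rho$, then $\Z_s\subset\operatorname{Rang}\mathcal G_\delta$ for $s=\frac12(1+\frac dq)$ and every $\delta>0$. In particular, if $d(\varpi)<\infty$, the equation $Lw=1_\varpi u$ is null controllable in every time.
\end{lemma}

\begin{proof}
Take $\vartheta(t)=t^{2s-1}$. The left side of \eqref{wobs} equals
$$\sum_i\lambda_i^{-2s}\int_0^{\delta\lambda_i}t^{2s-1}|y_i(t)|^2dt .$$
Since $\delta\lambda_i\ge\delta\lambda_1$, this is at least $c_\delta\norm{\Lambda^{-s}\xi}^2$. Duality gives the inclusion. The last assertion follows from \eqref{smooth}.
\end{proof}

If $\varpi$ has a weight, then $d(\varpi)\le q\kappa$. We may therefore define $\Nn_\delta z_0$ as the control of least norm that steers $z_0$ to zero in time $\delta$ for the equation $Lw=1_\varpi u$. The operator $\Nn_\delta$ is linear and bounded.

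\begin{lemma}\label{cost}
Let $\vartheta$ be a weight for $\varpi$, let $0<\delta\le\tau$ and $0<\delta'\le2\delta$, and let $z_0=\int_0^{\delta'}T(s)\Ba D(s)\,ds$. Then
$$\norm{\Nn_\delta z_0}^2_{L^2(0,\delta;\X)}\le C\frac{\delta}{\vartheta(\delta)}\norm D^2_{L^\infty(0,\delta';\X)},$$
with $C$ independent of $\delta$, $\delta'$ and $D$.
\end{lemma}

\begin{proof}
We have $\langle T(\delta)z_0,\xi\rangle=\int_0^{\delta'}\langle D(s),\varphi_\xi(\delta+s)\rangle ds$. By \eqref{Y2} and \eqref{wobs},
$$\int_\delta^{3\delta}\norm{\varphi_\xi}^2\le C\int_{\delta/2}^\delta\norm{\varphi_\xi}^2\le\frac C{\vartheta(\delta)}\norm{\mathcal G_\delta^*\xi}^2 .$$
The result follows from the Cauchy--Schwarz inequality and duality.
\end{proof}

\section{Controllability of the Semilinear System}\label{sec:semi}

We choose a path that ends at the target, and correct the deviation from it on shorter and shorter intervals. A \emph{reference path} on $[a,a']$ is a mild solution of $\bar z'=\Aa\bar z+\Ba G$ with $G\in L^\infty(a,a';\X)$. Its force $G$ may act on all of $\Omega$.

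\begin{lemma}\label{path}
On any interval, every $z_0\in\Z$ is joined to every $z_1\in\Z_1$ by a reference path.
\end{lemma}

\begin{proof}
Let the interval be $[0,\delta]$, and put $\xi=z_1-T(\delta)z_0\in\Z_1$. The functions $\kk^{(j)}$, $j<n$, are linearly independent on $[0,\delta\lambda_1]$. So there are bounded functions $\mathsf g_l$, supported in this interval, such that $\int\kk^{(j)}\mathsf g_l$ equals $1$ if $j=l$ and $0$ otherwise. The force
$$G(\delta-t)=\sum_{l=0}^{n-1}\mathsf g_l(t\Lambda)\Lambda\xi_l$$
is bounded in $\X$. A computation on each $e_i$ gives $\int_0^\delta T(t)\Ba G(\delta-t)\,dt=\xi$.
\end{proof}

\begin{teo}\label{main}
Assume \eqref{D} and {\rm(H)}, and let $\tau>0$.
\begin{enumerate}
\item[(a)] For system \eqref{abstract}, every history can be steered in time $\tau$ to every $z_1\in\Z_1$. It can also be steered to the final state of any uncontrolled solution defined on $[0,\tau]$.
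\item[(b)] Let $\bar z$ be a reference path on $[0,\tau]$ ending at $z_1$, and let $s_j=\tau(1-2^{-j})$. If $\norm{F(t,z,u)}\le c_F(1+\norm z_t)$ for some $c_F$, then the feedback
\begin{equation}\label{feedback}
u(t)=\big[\Nn_{s_{j+1}-s_j}\big(z(s_j)-\bar z(s_j)\big)\big](t-s_j),\qquad s_j\le t<s_{j+1},
\end{equation}
gives $u\in L^2(0,\tau;\X)$ and $z(\tau)=z_1$. This law does not depend on $F$, $r$, $\Phi$ or the impulses.
\end{enumerate}
\end{teo}

\begin{proof}
Let $\vartheta$ be a weight as in Lemma \ref{weight}. We first estimate the effect of \eqref{feedback} on any grid $(s_j)$ whose steps $\delta_j=s_{j+1}-s_j$ satisfy $\delta_{j-1}\le2\delta_j$. Between impulses, the deviation $\zeta=z-\bar z$ solves
$$\zeta'=\Aa\zeta+\Ba(1_\varpi u+D),\qquad D(t)=F(t,z,u(t))-G(t).$$
Suppose that $j\ge1$ and that no impulse occurs in $(s_{j-1},s_{j+1}]$. The control on $[s_{j-1},s_j]$ cancels the free evolution of $\zeta(s_{j-1})$, so
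$$\zeta(s_j)=\int_{s_{j-1}}^{s_j}T(s_j-s)\Ba D(s)\,ds .$$
Lemma \ref{cost} therefore gives
\begin{equation}\label{ustep}
\int_{s_j}^{s_{j+1}}\norm u^2\le C\frac{\delta_j}{\vartheta(\delta_j)}\norm D^2_{L^\infty(s_{j-1},s_j;\X)} .
\end{equation}
Note that $\delta_j/\vartheta(\delta_j)\le\int_0^\tau dt/\vartheta<\infty$. The variation of constants formula now yields, as long as the solution exists,
\begin{equation}\label{zstep}
\norm{\zeta(t)}\le C_0\,\delta_j^{1/2}\norm D_{L^\infty(s_{j-1},t;\X)},\qquad s_j\le t\le s_{j+1}.
\end{equation}
The constant $C_0$ does not depend on the grid or on $F$. Finally, since $\vartheta$ is nondecreasing,
\begin{equation}\label{sum}
\sum_{i\ge0}\frac{2^{-i}\delta}{\vartheta(2^{-i}\delta)}\le2\int_0^\delta\frac{dt}{\vartheta(t)}<\infty .
\end{equation}

(a) Let $a<a'$ be consecutive points of $0,t_1,\dots,t_p,\tau$. Suppose that the solution has been constructed up to time $a$, including its jump at $a$. Choose a reference path $\bar z$ on $[a,a']$ that starts at $z(a)$, and ends at $0$ if $a'<\tau$ and at the target if $a'=\tau$. For a target in $\Z_1$ this is Lemma \ref{path}. If the target is the final state of an uncontrolled solution $\hat z$, then $\hat z$ is itself a reference path on $[a,\tau]$, and we add to it a path from $z(a)-\hat z(a)$ to $0$.

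Put
$$R=1+\max\Big\{\norm z_a,\ \sup_{[a,a']}\norm{\bar z}\Big\},\qquad D_*=C_R+\norm G_{L^\infty}.$$
Choose an integer $l\ge1$ so large that $\delta=(a'-a)/(l+1)$ satisfies $C_0\delta^{1/2}D_*\le1/2$. Starting from $s_0=a$, take $l$ steps of length $\delta$, and then steps of lengths $\delta/2,\delta/4,\dots$. Thus $s_j\to a'$. Apply \eqref{feedback} on this grid.

On the first step the control vanishes because $\zeta(a)=0$, so \eqref{zstep} also holds for $j=0$, with $s_{-1}=a$. As long as $\norm\zeta\le1$, hypothesis (H) gives $\norm D\le D_*$, and then \eqref{zstep} gives $\norm\zeta\le1/2$. By continuity, the solution exists on $[a,a')$ and $\norm D\le D_*$ there. Now \eqref{ustep} and \eqref{sum} show that $u\in L^2(a,a';\X)$, and \eqref{zstep} shows that $\zeta(t)\to0$ as $t\to a'$. After $p+1$ such intervals we arrive at the target.

(b) By linear growth and Gronwall's lemma, the solution exists on $[0,\tau)$. Choose $j_0\ge1$ such that all impulses occur before $s_{j_0-1}$ and $C_0\delta_{j_0}^{1/2}c_F\le1/2$. For $t\ge s_{j_0}$, estimate \eqref{zstep} gives $\norm{z(t)}\le C+\frac12\norm z_t$. Hence $z$ and $D$ are bounded on $[0,\tau)$. The conclusion follows from \eqref{ustep}--\eqref{sum} as in (a).
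\end{proof}

\section{The Linear System with Delay and the Necessary Conditions}\label{sec:delay}

In this section and the next there are no impulses. We study
\begin{align}
Lw&=b\,\partial_t^\nu w(t-r)+1_\varpi u,\label{eqd}\\
Lw&=\int_0^tM(t,s)\Lambda^\nu w(s-r)\,ds+1_\varpi u.\label{eqm}
\end{align}
Here $b\ne0$, $M$ is a bounded measurable real function, $r>0$ and $\nu\in\{0,\dots,n-1\}$. Both equations then satisfy (H). In \eqref{eqm} we also allow $r=0$ with $\nu\in\{0,\dots,n\}$, in which case the history is just the initial state. Throughout,
$$\sigma=n-\nu .$$

Put $K(t,\lambda)=\lambda^{1-n}\kk(\lambda t)$ and $K_\nu(t,\lambda)=\lambda^{1-\sigma}\kk^{(\nu)}(\lambda t)$ for $t>0$, and extend both by zero for $t\le 0$. Then $K_\nu=\partial_t^\nu K$ if $\nu\le n-1$, and
\begin{equation}\label{K}
|K(t,\lambda)|\le Ct^{n-1}e^{-c\lambda t},\qquad\int_0^\infty\lambda^nK(t,\lambda)\,dt=\frac1{a_0}.
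\end{equation}
With zero history the solution is $w=K(\cdot,\Lambda)*G$, where the total force $G$ solves
\begin{equation}\label{volt}
G=1_\varpi u+V(\Lambda)G,\qquad (V(\lambda)G)(t)=\int_0^tV(t,s,\lambda)G(s)\,ds .
\end{equation}
For \eqref{eqd} and \eqref{eqm} respectively, the kernel $V(t,s,\lambda)$ is
$$b\,K_\nu(t-r-s,\lambda)\qquad\text{and}\qquad\lambda^\nu\int_s^tM(t,s')K(s'-r-s,\lambda)\,ds' .$$
Both kernels are bounded uniformly for $\lambda\ge\lambda_1$, and the second is $O(\lambda^{-\sigma})$. So \eqref{volt} is uniquely solvable in $L^2(0,\tau;\X)$.

When $r=0$, a nonzero initial state adds to \eqref{volt} the memory $G^0$ of the free motion $T(t)z(0)$. We write a subscript $i$ for the coefficient of $e_i$. Then
\begin{equation}\label{G0}
|G^0_i(t)|\le C\lambda_i^{-\sigma}|z_i(0)| .
\end{equation}
Hence \eqref{eqm} is well posed in this case too, including $\nu=n$.

We test controllability on functions concentrated in a small ball and a band of frequencies. The next lemma uses the finite propagation argument of \cite{CGT}.

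\begin{lemma}\label{packet}
There is $\Gamma\ge2$ with the following property, where $\Sigma=[1/\Gamma,\Gamma]$. For every ball $B(x,\rho)\subset\Omega$, with $h=\rho^q$, there is $v\in\operatorname{span}\{e_i:h\lambda_i\in\Sigma\}$ such that $\frac12\le\norm v\le1$ and
$$\norm{1_\varpi\,m(h\Lambda)v}^2\le C_J\norm m^2_{C^{J+2}(\Sigma)}\Theta_J(x,\rho)$$
for all $J>N$ and $m\in C^{J+2}(\Sigma)$. We call $v$ the \emph{packet} of the ball.
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty(B(0,1))$ with $\norm{\Delta\psi}_{L^2}=1$, and put $\psi_\rho=\rho^{-N/2}(\Delta\psi)((\cdot-x)/\rho)$. Then $\norm{\psi_\rho}=1$, and the norms of $(\rho^2\A)^{\pm1}\psi_\rho$ do not depend on the ball. By Chebyshev's inequality there are $\Gamma$ and $\chi\in C_c^\infty(1/\Gamma,\Gamma)$, independent of the ball, such that $0\le\chi\le1$ and $v=\chi(h\Lambda)\psi_\rho$ has norm at least $1/2$.

Put $\mu(s)=e^{s^2}(m\chi)(|s|^q)$, an even function with compact support. Then $m(h\Lambda)v=e^{-\rho^2\A}\tilde v$, where
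$$\tilde v=\frac1{2\pi}\int_\R\hat\mu(s)\cos(s\rho\A^{1/2})\psi_\rho\,ds .$$
The function $\cos(s\rho\A^{1/2})\psi_\rho$ has norm at most $1$ and vanishes outside $B(x,(1+|s|)\rho)$. With $W(y)=(1+|y-x|/\rho)^{J/2}$, it follows that
$$\norm{W\tilde v}\le\int_\R|\hat\mu(s)|(2+|s|)^{J/2}ds\le C\norm m_{C^{J+2}(\Sigma)} .$$
The Dirichlet heat kernel is dominated by the Gaussian kernel, and $W(y)\le(1+|y-y'|/\rho)^{J/2}W(y')$. The Cauchy--Schwarz inequality then gives $|e^{-\rho^2\A}\tilde v(y)|\le C\rho^{-N/2}W(y)^{-1}\norm{W\tilde v}$. Square this and integrate over $\varpi$.
\end{proof}

Let $w^\Phi$ be the solution with history $\Phi$ and zero control. Let $w_u$ be the solution with zero history and control $u$. By \eqref{volt}, for $v\in\X$,
$$\langle w_u(\tau),v\rangle=\int_0^\tau\langle u(s),1_\varpi(\E v)(s)\rangle\,ds,$$
where
$$(\E v)(s)=E(s,\Lambda)v,\qquad E(\cdot,\lambda)=(I-V(\lambda)^*)^{-1}K(\tau-\cdot,\lambda).$$

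\begin{lemma}\label{test}
Every packet with $h\le1$ satisfies
\begin{equation}\label{Ebound}
\norm{1_\varpi\E v}^2_{L^2(0,\tau;\X)}\le C_Jh^{2n-1}\Theta_J(x,\rho).
\end{equation}
If \eqref{eqd} or \eqref{eqm} is null controllable in time $\tau$, then for all $\Phi$ and all $v\in\X$,
\begin{equation}\label{nec}
|\langle w^\Phi(\tau),v\rangle|\le C\norm\Phi\,\norm{1_\varpi\E v}_{L^2(0,\tau;\X)} .
\end{equation}
Suppose in addition that $s\ge1/2$ and that, for every packet with small $h$, some history with $\norm\Phi\le C$ gives $|\langle w^\Phi(\tau),v\rangle|\ge ch^{n-1+s}$. Then $d(\varpi)\le q(2s-1)$.
\end{lemma}

\begin{proof}
In the Banach algebra $C^{J+2}(\Sigma)$ we have
\begin{equation}\label{symbol}
\norm{\partial_t^jK(t,\cdot/h)}\le Ch^{n-1-j}e^{-ct/h},\qquad t>0,\ 0\le j\le n-1 .
\end{equation}
So the kernels $V(t,s,\cdot/h)$ are bounded in this algebra, uniformly in $t,s,h$. Being of Volterra type, the Neumann series for $(I-V^*)^{-1}$ converges on $L^2(0,\tau;C^{J+2}(\Sigma))$ with a bound independent of $h$. The norm of $E(\cdot,\cdot/h)$ in this space is therefore at most $Ch^{n-1/2}$, and Lemma \ref{packet} gives \eqref{Ebound}.

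If the equation is null controllable, the null control of least norm is a closed, hence bounded, linear function of $\Phi$. Since $w^\Phi(\tau)=-w_u(\tau)$, this gives \eqref{nec}.

Under the last hypothesis, \eqref{Ebound} and \eqref{nec} give, with $d=q(2s-1)$,
\begin{equation}\label{lower}
\Theta_J(x,\rho)\ge c_J\rho^d\qquad\text{for all }J\text{ and all small balls }B(x,\rho)\subset\Omega .
\end{equation}
Given a small ball $B(x,\varrho)\subset\Omega$ and $\epsilon>0$, take $\rho=\varrho^{1+\epsilon}$. Then
$$c_J\varrho^{(1+\epsilon)(N+d)}\le|\varpi\cap B(x,\varrho)|+|\Omega|\varrho^{\epsilon J}.$$
For large $J$ the last term is negligible as $\varrho\to0$. Hence $d(\varpi)\le d+\epsilon(N+d)$ for every $\epsilon>0$.
\end{proof}

\begin{teo}\label{delay}
Put $\varkappa=\dfrac{d(\varpi)+q}{2q\sigma}$. Equation \eqref{eqd} is null controllable in time $\tau$ if $\lceil\tau/r\rceil>\varkappa$, and it is not if $\lceil\tau/r\rceil<\varkappa$. Consequently, it is null controllable in some time if and only if $d(\varpi)<\infty$. If $\varkappa$ is finite and not an integer, it is null controllable in time $\tau$ if and only if $\tau>r\lfloor\varkappa\rfloor$.
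\end{teo}

\begin{proof}
Let $l=\lceil\tau/r\rceil$, and consider an uncontrolled solution $z$. If $z$ is locally bounded in $\Z_s$ for $t>a$, then the delayed force is locally bounded in $D(\Lambda^{s+\sigma-1})$ for $t>a+r$. By \eqref{smooth}, $z$ is then locally bounded in $\Z_{s'}$ for $t>a+r$ and all $s'<s+\sigma$. Starting from $a=-r$ and $s=0$, we find after $l$ steps that $z(\tau)\in\Z_s$ for all $s<\sigma l$.

If $l>\varkappa$, Lemma \ref{reach} shows that $-z(\tau)\in\operatorname{Rang}\mathcal G_\delta$ for $0<\delta<\min\{r,\tau\}$. As observed in \cite{GL}, a control supported in $[\tau-\delta,\tau]$ does not affect the delayed term before time $\tau$. This proves null controllability.

For the converse, choose $\epsilon_0>0$ such that $\kk^{(\nu)}>0$ on $(0,2\epsilon_0\Gamma]$. Choose a nonzero $\psi\ge0$ in $C_c^\infty(-2\epsilon_0,-\epsilon_0)$. Put $t_0=\tau-lr\in(-r,0]$. For a packet $v$ with small $h$, the function
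\begin{equation}\label{hist}
\phi(t)=h^{n-1}\psi\Big(\frac{t-t_0}h\Big)v
\end{equation}
is supported in $(-r,0)$. The history $\Phi=(\Lambda^{n-1}\phi,\dots,\phi^{(n-1)})$ has norm at most $C$. Solving step by step, we get
$$w^\Phi(\tau)=\sum_{i=1}^lb^i\big(K_\nu(\cdot,\Lambda)^{*i}*\phi\big)(\tau-ir),$$
where $*i$ denotes the $i$-th convolution power. The terms with $i<l$ are $O(e^{-c/h})$. By scaling, the last term equals
\begin{equation}\label{echo}
b^lh^{n-1+\sigma l}\,m(h\Lambda)v,\qquad m(\lambda)=\int_0^\infty K_\nu(\cdot,\lambda)^{*l}(t)\,\psi(-t)\,dt .
\end{equation}
By the choice of $\epsilon_0$, the continuous function $m$ is positive on $\Sigma$. Hence $|\langle w^\Phi(\tau),v\rangle|\ge ch^{n-1+\sigma l}$. If the equation is null controllable, Lemma \ref{test} gives $d(\varpi)\le q(2\sigma l-1)$, that is, $\varkappa\le l$.
\end{proof}

By testing on many scales at once we obtain the counterpart of condition \eqref{D}.

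\begin{teo}\label{dini}
Let $\nu=n-1$ and $r\ge\tau$. If \eqref{eqd} is null controllable in time $\tau$, then
$$\int_0\frac{\rho^{q-1}}{\theta_J(\rho)}\,d\rho<\infty\qquad\text{for every }J>N .$$
\end{teo}

\begin{proof}
Here $l=\sigma=1$, so \eqref{echo} is the exact value of $w^\Phi(\tau)$. Let $h$ be small and put $h_j=\Gamma^{-3j}h$ for $0\le j\le j_1$. Choose balls $B(x_j,h_j^{1/q})\subset\Omega$. Let $v_j$ be their packets, let $\Phi_j$ be the histories given by \eqref{hist}, and put $\Theta^j=\Theta_J(x_j,h_j^{1/q})$. The $\Phi_j$ have disjoint supports in time, and the $v_j$ have disjoint spectra. For signs $\varepsilon_j=\pm1$, put
$$\Phi=\sum_j\varepsilon_j\Phi_j,\qquad v=\sum_j\varepsilon_j\frac{h_j^{1-n}}{\Theta^j}v_j,\qquad S=\sum_j\frac{h_j}{\Theta^j}.$$
Then $\norm\Phi\le C$ and $|\langle w^\Phi(\tau),v\rangle|\ge cS$ for every choice of signs. By \eqref{Ebound}, the average of $\norm{1_\varpi\E v}^2$ over the signs is at most $CS$. So \eqref{nec} gives $S^2\le CS$, with $C$ independent of $h$, $j_1$ and the balls. It follows that
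$$\sum_{j\ge0}\frac{\Gamma^{-3j}h}{\theta_J((\Gamma^{-3j}h)^{1/q})}\le C$$
for all $h\le h_*$, where $h_*$ is small. Integrating with respect to $dh/h$ over $[\Gamma^{-3}h_*,h_*]$ gives $\int_0^{h_*}dt/\theta_J(t^{1/q})<\infty$, which is the assertion.
\end{proof}

\begin{coro}\label{iff}
Fix $\tau>0$, and consider all systems \eqref{abstract} that satisfy {\rm(H)}, with all delays $r>0$.
\begin{enumerate}
\item[(a)] For a region as in Proposition \ref{examples}, all these systems are null controllable in time $\tau$ if and only if $\sum_k2^{-qk}\epsilon_k^{-N}<\infty$.
\item[(b)] For an arbitrary measurable region, $d(\varpi)<q$ if and only if there is $\epsilon\in(0,1)$ such that all these systems are null controllable in time $\tau$ by controls with $\int_0^\tau(\tau-t)^{-\epsilon}\norm{u(t)}^2dt<\infty$.
\end{enumerate}
\end{coro}

\begin{proof}
Part (a) follows from Proposition \ref{examples} and Theorems \ref{main} and \ref{dini}.

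For (b), suppose first that $d(\varpi)<d<q$, and use $\vartheta(t)=t^{d/q}$ in the proof of Theorem \ref{main}(a). On the $j$-th step of the last grid we have $\tau-t\ge\delta_j$. By \eqref{ustep}, this step contributes at most $C\delta_j^{1-d/q-\epsilon}$ to the integral. The sum is finite if $\epsilon<1-d/q$.

Conversely, consider \eqref{eqd} with $\nu=n-1$ and $r=\tau$. Then $V=0$ and $E(s,\lambda)=K(\tau-s,\lambda)$. The closed graph argument, applied in the weighted space of controls, gives \eqref{nec} with an extra factor $(\tau-s)^{\epsilon/2}$ inside the norm. By \eqref{echo}, \eqref{symbol} and Lemma \ref{packet}, we get $h^{2n}\le C_Jh^{2n-1+\epsilon}\Theta_J(x,\rho)$. This is \eqref{lower} with $d=q(1-\epsilon)$, so $d(\varpi)\le q(1-\epsilon)$.
\end{proof}

For example, if $\epsilon_k^N$ is a constant multiple of $2^{-qk}k^\alpha$ for large $k$, then $d(\varpi)=q$ for every $\alpha$. The conjecture holds for this region exactly when $\alpha>1$.

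\section{The Linear System with Memory}\label{sec:memory}

Memory limits the smoothing of the free motion to a finite order; for the heat equation see \cite{WZZ}. This order determines the critical exponent, which is
$$d_*=\begin{cases}q(2\sigma-1),&r>0,\\ q(2\sigma+1),&r=0.\end{cases}$$
Let $M$ be continuous on $\{0\le s\le t\le\tau\}$. If $\sigma\ge1$, put $H(t)=M(t,0)$. If $\sigma=0$, let $H$ be the solution of
$$H(t)=M(t,0)+\frac1{a_0}\int_0^tM(t,s)H(s)\,ds .$$
We call $M$ \emph{nondegenerate at $\tau$} if $H(\tau)\ne0$. A nonzero constant kernel is nondegenerate at every time.

\begin{teo}\label{memory}
Let $\tau>0$.
\begin{enumerate}
\item[(a)] If $\theta(\rho)\ge c\rho^{d_*}$ for small $\rho$, then \eqref{eqm} is null controllable in time $\tau$ for every bounded kernel $M$.
\item[(b)] If $d(\varpi)>d_*$ and $M$ is continuous and nondegenerate at $\tau$, then \eqref{eqm} is not null controllable in time $\tau$.
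\end{enumerate}
\end{teo}

\begin{proof}
Put $s_*=\frac12(1+d_*/q)$. Thus $s_*=\sigma$ if $r>0$, and $s_*=\sigma+1$ if $r=0$.

(a) Let $z$ be an uncontrolled solution and let $G$ be its memory term. Then
$$|z_i(\tau)|\le Ce^{-c\lambda_i\tau}|z_i(0)|+C\lambda_i^{-1}\norm{G_i}_{L^\infty(0,\tau)} .$$
If $r>0$, then $\norm{G_i}_{L^\infty}\le C\lambda_i^\nu\norm{w_i}_{L^2(-r,\tau)}$, and $\Lambda^{n-1}w$ is continuous with values in $\X$. If $r=0$, then \eqref{G0} and Gronwall's lemma give $\norm{G_i}_{L^\infty}\le C\lambda_i^{-\sigma}|z_i(0)|$. In both cases $z(\tau)\in\Z_{s_*}$. By Lemma \ref{reach}, $-z(\tau)\in\operatorname{Rang}\mathcal G_\delta$ for all $\delta>0$. If $r>0$, we conclude by taking $\delta<\min\{r,\tau\}$.

If $r=0$, we must also account for the memory produced by the control. Use controls supported in $[\tau-\delta,\tau]$, and regard $V=V(\Lambda)$ as an operator on $L^2(\tau-\delta,\tau;\X)$. Its norm is at most $C\delta\le1/2$ for small $\delta$. By \eqref{volt}, the adjoint of the map from $u$ to the final state is
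$$\xi\longmapsto1_\varpi(I-V^*)^{-1}\check\varphi,\qquad\check\varphi(s)=\varphi_\xi(\tau-s).$$
Put $\ell_i=\min\{\delta,1/\lambda_i\}$. On the $i$-th mode, $V$ is the convolution with $\lambda_i^\nu K(\cdot,\lambda_i)$ followed by the integral operator with kernel $M$. By \eqref{K}, the convolution has norm at most $C\ell_i^\sigma$. The adjoint of the integral operator maps $L^1$ to $L^2$ with norm at most $C\delta^{1/2}$. Using \eqref{Y1}, we obtain
\begin{align*}
\norm{(V^*\check\varphi)_i}^2_{L^2}&\le C\delta\,\ell_i^{2\sigma}\Big(\int_0^\delta|y_i(\lambda_it)|\,dt\Big)^2
\le C\delta\,\ell_i^{2\sigma+1}\int_{\ell_i/2}^{\ell_i}|y_i(\lambda_it)|^2dt\\
&\le C\delta\int_0^\delta t^{2\sigma+1}|y_i(\lambda_it)|^2dt .
\end{align*}
By hypothesis, $t^{2\sigma+1}$ is a weight for $\varpi$. Summing over $i$ and applying Theorem \ref{obs} gives
$$\norm{(I-V^*)^{-1}\check\varphi-\check\varphi}\le2\norm{V^*\check\varphi}\le C\delta^{1/2}\norm{1_\varpi\check\varphi},$$
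with $C$ independent of $\delta$. For small $\delta$ it follows that $\norm{\mathcal G_\delta^*\xi}\le2\norm{1_\varpi(I-V^*)^{-1}\check\varphi}$. By duality, the system with memory reaches from zero every state in $\operatorname{Rang}\mathcal G_\delta$, and in particular $-z(\tau)$.

(b) By Lemma \ref{test}, it suffices to find, for each packet $v$ with small $h$, a history with $\norm\Phi\le C$ and $|\langle w^\Phi(\tau),v\rangle|\ge ch^{n-1+s_*}$. We use the following consequence of \eqref{K}. Suppose that functions $U(\cdot,\lambda)$ are uniformly bounded on $[0,\tau]$ and converge, uniformly near $\tau$, to a continuous function $U_\infty$ as $\lambda\to\infty$. Then
\begin{equation}\label{limit}
m(\lambda):=\lambda^n\int_0^\tau K(\tau-t,\lambda)U(t,\lambda)\,dt\longrightarrow\frac{U_\infty(\tau)}{a_0}.
\end{equation}

Let $r>0$. Then $\sigma\ge1$ and $M(\tau,0)\ne0$. Choose a nonzero $\psi\ge0$ in $C_c^\infty(-r,0)$, supported so close to $-r$ that
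$$U_\infty(t)=\int_0^tM(t,s)\psi(s-r)\,ds$$
does not vanish at $t=\tau$. Take the history of the displacement $\phi(t)=h^{n-1}\psi(t)v$. The total force is $h^{n-1}\Lambda^\nu U(t,\Lambda)v$, where $U=U_\infty+V(\lambda)U$. The kernel of $V(\lambda)$ is $O(\lambda^{-\sigma})$, so $U\to U_\infty$ uniformly. We have $w^\Phi(\tau)=h^{n-1}\Lambda^{-\sigma}m(\Lambda)v$, and \eqref{limit} gives the required bound.

Let $r=0$, and take $z(0)=\Ba v$. The total force is $\Lambda^{-\sigma}U(t,\Lambda)v$, where
$$U(t,\lambda)=M_\lambda(t,0)+\lambda^{-\sigma}\int_0^tM_\lambda(t,s)U(s,\lambda)\,ds,\qquad M_\lambda=\lambda^\sigma V(\cdot,\cdot,\lambda).$$
By \eqref{K}, the kernels $M_\lambda$ are uniformly bounded and converge to $M/a_0$ uniformly on $\{t-s\ge\epsilon\}$, for each $\epsilon>0$. By Gronwall's lemma, $U$ is uniformly bounded and converges to $H/a_0$ uniformly on $[\tau/2,\tau]$. Finally,
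$$w^\Phi(\tau)=K(\tau,\Lambda)v+\Lambda^{-n-\sigma}m(\Lambda)v .$$
The first term is $O(e^{-c/h})$, and $m(\lambda)\to H(\tau)/a_0^2\ne0$. Hence $|\langle w^\Phi(\tau),v\rangle|\ge ch^{n+\sigma}$, as required.
\end{proof}

The choice $r>0$, $\nu=n-1$ gives $d_*=q$. So, when $d(\varpi)>q$, an arbitrarily small nonzero constant kernel gives a perturbation that satisfies (H) and excludes null controllability in every time. For \eqref{wave}, this perturbation is $M\int_0^t(-\Delta)^{1/2}w(s-r)\,ds$.

\section{Final Remarks}

The negative results explain why approximating controls may be unbounded, as anticipated in \cite{GL}. For \eqref{eqd} or \eqref{eqm}, a bounded sequence of controls with $z(\tau)\to0$ has a weak limit point, and this is an exact null control. So, whenever null controllability fails, there is a history for which every approximating sequence of controls is unbounded. A region that misses a ball has $d(\varpi)=\infty$. For such a region this conclusion holds in every time for \eqref{eqd}, and for \eqref{eqm} with a nonzero constant kernel.

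Two borderline questions remain open. For a general region with $d(\varpi)=q$, we have the sufficient condition \eqref{D} and the necessary condition of Theorem \ref{dini}. They agree when $\theta$ and $\theta_J$ are comparable for some $J$, but we do not have a single criterion for all measurable sets and unweighted $L^2$ controls. Also, when $\varkappa$ is an integer, Theorem \ref{delay} does not decide the times $\tau\in((\varkappa-1)r,\varkappa r]$.

\end{document}
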